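\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\large Clustered Distributional Analogy-Based Expectation Equilibrium in Finite Environments: A Short Existence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players sort finitely many finite normal-form games into a fixed number of analogy classes, measuring prediction errors by the squared Euclidean distance or the Kullback-Leibler divergence. Jehiel and Weber (2025) showed that globally and locally clustered equilibria exist once distributions over partitions are allowed. We give a short proof from Brouwer's theorem. Subjects drop their partition and pure strategy at a rate given by their regret, and draw a replacement uniformly. In a steady state all choices lose the same mass. A choice without regret loses none, so no choice in use has any regret.

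\medskip\noindent\textbf{Keywords}: Analogy-based expectations, clustering, equilibrium existence.\newline
\textbf{JEL Classification Numbers:} C62, C72, D90
\end{abstract}

\section{Introduction}

People who face many strategic situations can hardly keep a separate forecast for each of them. The analogy-based expectation equilibrium (ABEE) of Jehiel (2005) describes players who group situations into classes and respond to the opponent's average behavior in each class. It leaves open where the classes come from.

Jehiel and Weber (2025) answer this question with the criterion behind K-means clustering: the classes should summarize the opponent's behavior as accurately as possible. Since behavior in turn depends on the classes, there may be no equilibrium with one partition per player. Their main theorem restores existence by allowing distributions over partitions. It covers finite environments, global and local clustering, and errors measured by the squared Euclidean distance or the Kullback-Leibler divergence.

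In this paper we give a simpler proof of the whole theorem. Think of each player as a population of subjects, and give each subject a \emph{plan}, made of a partition and an action for every game. One number, the regret of the plan, records how far it is from meeting the equilibrium conditions. Subjects abandon plans at a rate given by their regret, and then pick a new plan uniformly at random. This defines a continuous map, which has a fixed point by Brouwer's theorem. All plans receive the same inflow, so at the fixed point all plans have the same outflow. Some plan has no regret, and hence no outflow. Therefore no plan has any outflow, and the populations are in equilibrium.

What we need to know about clustering comes from a single variance decomposition. It shows that regret is continuous, and also that globally clustered partitions are locally clustered.

Section 2 contains the model and the theorem. Section 3 uses plans to bound the number of partitions needed in equilibrium, and Section 4 concludes. The proofs are in the Appendix.

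\subsection{Related Literature}

The model and Theorem 1 are due to Jehiel and Weber (2025), whose proof is the only earlier one we know. They apply Kakutani's theorem to a composition involving a best-response correspondence and a clustering correspondence. This requires checking the values of these correspondences, citing results on products and compositions of upper hemicontinuous correspondences, proving a closed-graph property with sequences, and treating the continuity of the Kullback-Leibler criterion separately. The proof below has no correspondences and no limiting argument, and it treats the two divergences together. Brouwer's theorem is the only non-elementary result it uses.

Spiegler and Waizmann (2026) study a different concept, in which partitions are estimated on noisy samples and selected by out-of-sample squared error. They too obtain existence from a fixed point of a correspondence. Mixtures over pairs of a partition and a pure strategy, which we call plans, already appear in their definition of equilibrium.

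Proofs of equilibrium existence from Brouwer's theorem go back at least to Nash (1951); see also Geanakoplos (2003). The rule that a player with regret tries something new at random is borrowed from learning theory, in particular from the regret testing of Foster and Young (2006). Our use of it is close in spirit to covering arguments such as that of Scarf (1967), and we claim no new fixed point principle.

Finally, the variance decomposition is a standard property of Bregman divergences (Banerjee et al., 2005). The passage from global to local clustering is the usual improvement step of the K-means algorithm (Lloyd, 1982), as in Lemma 1 of Jehiel and Weber (2025). We prove both.

\section{Theoretical setup}

\subsection{Strategic environment}

There are two players $i=1,2$, and $j$ denotes the opponent of $i$. Nature draws a game $\omega$ from a finite set $\Omega$ with probability $p(\omega)>0$. Player $i$ has the same finite nonempty action set $A_i$ in all games, and her payoff $u_i(a_i,a_j,\omega)$ is extended to mixed actions by taking expectations. She uses $K_i$ analogy classes, where $1\le K_i\le|\Omega|$. We call this a \emph{finite environment}.\footnote{The restrictions on $p$ and $K_i$ are those of Jehiel and Weber (2025). They ensure that class averages are defined and that partitions with $K_i$ classes exist.}

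Let $\mathcal K_i$ be the set of partitions of $\Omega$ into $K_i$ nonempty classes. For $P\in\mathcal K_i$, let $P(\omega)$ be the class that contains $\omega$.

\subsection{Clustering}

The data available to player $i$ are the opponent's action frequencies in the various games, that is, a map $x:\Omega\to\Delta A_j$. Her expectation, or prototype, for a nonempty class $\alpha\subseteq\Omega$ is the mean
\[
x[\alpha]=\frac{1}{p(\alpha)}\sum_{\omega\in\alpha}p(\omega)x(\omega),
\qquad\text{where } p(\alpha)=\sum_{\omega\in\alpha}p(\omega).
\]
The error made by predicting $q\in\Delta A_j$ when the truth is $y\in\Delta A_j$ is either
\[
d(y,q)=\|y-q\|^2
\qquad\text{or}\qquad
d(y,q)=\sum_{a}y(a)\ln\frac{y(a)}{q(a)}.
\]
In sums involving logarithms, terms with $y(a)=0$ are zero. The Kullback-Leibler divergence is $+\infty$ if $q(a)=0<y(a)$ for some $a$. In both cases $d(y,y)=0$ and $d\ge0$ (in the second case because $\ln z\le z-1$). The total prediction error of a partition $P$ is
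\[
V(P,x)=\sum_{\omega\in\Omega}p(\omega)\,d\big(x(\omega),x[P(\omega)]\big).
\]

\begin{definition}
A partition $P\in\mathcal K_i$ is globally clustered with respect to $x$ if it minimizes $V(\cdot,x)$ over $\mathcal K_i$. It is locally clustered with respect to $x$ if
\[
d\big(x(\omega),x[P(\omega)]\big)\le d\big(x(\omega),x[\alpha]\big)
\quad\text{for all }\omega\in\Omega\text{ and }\alpha\in P.
\]
\end{definition}

\subsection{Clustered distributional analogy-based expectation equilibrium}

Let $\lambda_i\in\Delta\mathcal K_i$ be the distribution of partitions in population $i$, and let $\sigma_i(\omega\mid P)\in\Delta A_i$ be the behavior in game $\omega$ of those who use $P$. The aggregate behavior of the population is
\[
\bar\sigma_i(\omega)=\sum_{P\in\mathcal K_i}\lambda_i(P)\,\sigma_i(\omega\mid P).
\]

\begin{definition}
The pair $(\sigma,\lambda)$ is a globally (resp.\ locally) clustered distributional ABEE if, for each player $i$ and each $P$ with $\lambda_i(P)>0$,
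\begin{enumerate}
\item[(i)] $\sigma_i(\omega\mid P)$ maximizes $u_i(\cdot,\bar\sigma_j[P(\omega)],\omega)$ over $\Delta A_i$ for every $\omega\in\Omega$;
\item[(ii)] $P$ is globally (resp.\ locally) clustered with respect to $\bar\sigma_j$.
\end{enumerate}
\end{definition}

This combines Definitions 4 and 5 of Jehiel and Weber (2025), with the consistent expectations $\bar\sigma_j[\alpha]$ substituted into the best-response condition.

\begin{theorem}[Jehiel and Weber, 2025]
Let $d$ be the squared Euclidean distance or the Kullback-Leibler divergence. Every finite environment has a pair $(\sigma,\lambda)$ that is both a globally and a locally clustered distributional ABEE.
\end{theorem}

Conditions (i) and (ii) use different criteria: actions are judged by payoffs and partitions by accuracy. One cannot merge them by subtracting the prediction error from the payoff, because a subject might then adopt an inaccurate partition for the optimistic beliefs it delivers. One can, however, add the two \emph{shortfalls}. The first is the excess error of the partition. The second is the payoff forgone under the expectations which that partition generates. Whatever the opponent does, both can be made zero, by choosing first the partition and then the actions. Their sum is the regret used in the proof.

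\section{An application}

The number of partitions can be exponential in the number of games. With $K_i=2$ there are $2^{|\Omega|-1}-1$ of them. Working with plans shows that few are needed in equilibrium. For instance, $|\Omega|+1$ suffice for a player with two actions.

\begin{proposition}
Under the assumptions of Theorem 1, for every globally clustered distributional ABEE there is one with the same aggregate behavior in which each $\lambda_i$ is supported on at most $|\Omega|(|A_i|-1)+1$ partitions.
\end{proposition}

The reason is that regret depends on the opposing population only through its aggregate behavior. We may therefore thin out the plans in use as long as we preserve the aggregates.

\section{Conclusion}

In finite environments, the existence of a globally clustered distributional ABEE rests on two facts: regret is continuous in the opponent's behavior, and some plan always has zero regret. Uniform redrawing turns these facts into an equilibrium with one application of Brouwer's theorem. We have used the revision process only through its steady states, and we make no claim about its convergence.

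\section*{Appendix}

\noindent\textbf{Proof of Theorem 1.}

\medskip\noindent\emph{Step 1: The prediction error.}
Let $\phi(y)=\|y\|^2$ in the Euclidean case and $\phi(y)=\sum_a y(a)\ln y(a)$ in the Kullback-Leibler case. Both functions are continuous on the whole simplex. The difference $\phi(y)-d(y,q)$ equals $2y\cdot q-\|q\|^2$ or $\sum_a y(a)\ln q(a)$, so it commutes with averaging over $y$ (the value $-\infty$ being allowed). Hence, for every class $\alpha$ and every $q$,
\begin{equation}\label{dec}
\sum_{\omega\in\alpha}p(\omega)d(x(\omega),q)
=\sum_{\omega\in\alpha}p(\omega)\big(\phi(x(\omega))-\phi(x[\alpha])\big)+p(\alpha)\,d(x[\alpha],q).
\end{equation}
The last term is nonnegative and vanishes at $q=x[\alpha]$. So the mean minimizes the left-hand side, and the minimum is finite and continuous in $x$. Summing over $\alpha\in P$ shows that $V(P,x)$ is finite and continuous in $x$.\footnote{Jehiel and Weber (2025) infer continuity in the Kullback-Leibler case from the inclusion of the support of $x(\omega)$ in that of $x[\alpha]$. The conclusion is correct, but inclusion of supports alone does not give it: $y_n=(1/n,1-1/n)$ and $q_n=(e^{-n},1-e^{-n})$ have the same limit, while $d(y_n,q_n)\to1$. Identity (\ref{dec}) avoids the issue.}

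\medskip\noindent\emph{Step 2: A globally clustered equilibrium.}
A plan of player $i$ is an element $t=(P,s)$ of the finite set $T_i=\mathcal K_i\times A_i^{\Omega}$. Its regret against $x:\Omega\to\Delta A_j$ is
\begin{align*}
R_i(t,x)={}&V(P,x)-\min_{Q\in\mathcal K_i}V(Q,x)\\
&+\sum_{\omega\in\Omega}\Big(\max_{a\in A_i}u_i\big(a,x[P(\omega)],\omega\big)-u_i\big(s(\omega),x[P(\omega)],\omega\big)\Big).
\end{align*}
Regret is nonnegative and, by Step 1, continuous in $x$. It is zero exactly when $P$ is globally clustered with respect to $x$ and each $s(\omega)$ is a best response to $x[P(\omega)]$ in game $\omega$. In particular, against every $x$ some plan has zero regret.

For $\mu\in\Delta T_1\times\Delta T_2$, let $x_i^\mu(\omega)$ be the distribution of $s(\omega)$ when $(P,s)$ is drawn from $\mu_i$. Define the outflow from plan $t$ and the revised population by
\begin{align*}
g_i(t,\mu)&=\mu_i(t)\min\{1,R_i(t,x_j^\mu)\},\\
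\mu_i'(t)&=\mu_i(t)-g_i(t,\mu)+\frac{1}{|T_i|}\sum_{t'\in T_i}g_i(t',\mu).
\end{align*}
The numbers $\mu_i'(t)$ are nonnegative and sum to one. Thus $\mu\mapsto\mu'$ is a continuous map of $\Delta T_1\times\Delta T_2$ into itself. By Brouwer's theorem, every continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point. Let $\mu$ be one.

The equation $\mu'=\mu$ says that $g_i(t,\mu)$ is the same for all $t\in T_i$. This common value is zero, because some plan has zero regret against $x_j^\mu$. Hence \emph{every plan with $\mu_i(t)>0$ has zero regret against $x_j^\mu$}.

Let $\lambda_i$ be the distribution of $P$ under $\mu_i$, and let $\sigma_i(\omega\mid P)$ be the conditional distribution of $s(\omega)$ given $P$ (arbitrary if $\lambda_i(P)=0$). Then $\bar\sigma_i=x_i^\mu$ for both players. If $\lambda_i(P)>0$, then $P$ is part of a plan with zero regret, which gives condition (ii) of Definition 2 in its global form. Moreover, $\sigma_i(\omega\mid P)$ is a mixture of best responses to $\bar\sigma_j[P(\omega)]$, which gives condition (i).

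\medskip\noindent\emph{Step 3: The same equilibrium is locally clustered.}
Let $P$ be globally clustered with respect to $x$, and suppose that $d(x(\omega),x[\alpha])<d(x(\omega),x[P(\omega)])$ for some $\omega$ and some $\alpha\in P$. The right-hand side is then positive, so $P(\omega)\ne\{\omega\}$, and moving $\omega$ to $\alpha$ gives a partition $Q\in\mathcal K_i$. If every class keeps its old prototype, the move strictly lowers the total error. By Step 1, replacing the prototypes by the new class means does not raise it. Thus $V(Q,x)<V(P,x)$, a contradiction. \textbf{Q.E.D.}

\bigskip\noindent\textbf{Proof of Proposition 1.}

\medskip\noindent
Given the equilibrium $(\sigma,\lambda)$, draw $P$ from $\lambda_i$, and then draw each $s(\omega)$ independently from $\sigma_i(\omega\mid P)$. The resulting distribution $\mu_i$ over plans has aggregate behavior $\bar\sigma_i$. All plans in its support have zero regret against $\bar\sigma_j$, since every action used by a mixed best response is itself a best response.

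View pure strategies as points of $(\Delta A_i)^\Omega$, which has dimension $n_i=|\Omega|(|A_i|-1)$. By Carath\'eodory's theorem, a convex combination of points in an affine space of dimension $n_i$ is a convex combination of at most $n_i+1$ of them. So some distribution $\nu_i$ on at most $n_i+1$ plans in the support of $\mu_i$ also has aggregate behavior $\bar\sigma_i$. These plans have zero regret against $x_j^\nu=\bar\sigma_j$. The last paragraph of Step 2 turns $\nu$ into the required equilibrium. \textbf{Q.E.D.}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Banerjee, A., S. Merugu, I. S. Dhillon and J. Ghosh (2005). ``Clustering with Bregman Divergences.'' \emph{Journal of Machine Learning Research} 6, 1705--1749.

\item Foster, D. P. and H. P. Young (2006). ``Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent.'' \emph{Theoretical Economics} 1, 341--367.

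\item Geanakoplos, J. (2003). ``Nash and Walras Equilibrium via Brouwer.'' \emph{Economic Theory} 21, 585--603.

\item Jehiel, P. (2005). ``Analogy-Based Expectation Equilibrium.'' \emph{Journal of Economic Theory} 123, 81--104.

\item Jehiel, P. and G. Weber (2025). ``Endogenous Clustering and Analogy-Based Expectation Equilibrium.'' \emph{Review of Economic Studies}, doi:10.1093/restud/rdaf054. Numbering follows arXiv:2505.13022.

\item Lloyd, S. P. (1982). ``Least Squares Quantization in PCM.'' \emph{IEEE Transactions on Information Theory} 28, 129--137.

\item Nash, J. (1951). ``Non-Cooperative Games.'' \emph{Annals of Mathematics} 54, 286--295.

\item Scarf, H. (1967). ``The Approximation of Fixed Points of a Continuous Mapping.'' \emph{SIAM Journal on Applied Mathematics} 15, 1328--1343.

\item Spiegler, R. and S. Waizmann (2026). ``Cross-Validation Equilibrium.'' arXiv:2606.12571.

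\end{list}

\end{document}
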